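# Solving Many Amended Versions of a Dense Linear Program in Nearly Quadratic Amortized Arithmetic Time

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the cost of solving $T$ amended versions of a base-case linear program with a dense $m\times n$ matrix, $m\le n$. The versions are given together, may have unrelated right-hand sides and objectives, and may start from infeasible points. Costs are counted in exact real arithmetic. For every $\delta>0$ there is a constant $C$ such that, when $T\ge n^C$, a Las Vegas algorithm obtains a fixed improvement in the bounds on infeasibility and duality gap in $O((m+\sqrt n)\,n^{1+\delta})$ expected operations per version. For $m\ge\sqrt n$ this is within a factor $n^\delta$ of one pivot on a dense tableau. The best known exponent for a single square program is the matrix multiplication exponent $\omega$. If $\omega>2$, then $n^\gamma$ versions, for any fixed $\gamma>0$, already allow an amortized exponent below $\omega$. Finally, given a well-centered point of a polytope $\{x\in R^n: Ax=b,\ x\ge0\}$, each of $n^C$ objectives can be minimized to a fixed relative accuracy in amortized $O(n^{3/2+\delta})$ operations.

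**Key Words:** Linear program, reoptimization, warm start, interior-point algorithm, amortized complexity, rectangular matrix multiplication.

**Running Header:** Many Amended Linear Programs

## 1. Introduction

A linear programming model is usually solved many times, with changes to its demands, its prices or a few of its coefficients. This paper asks whether the worst-case cost of solving $T$ such versions can be much smaller than $T$ times the best known cost of solving one.

This need motivated Freund's "balanced" trajectory method [10]. That method moves from an infeasible warm start to an optimal solution while keeping the objective error below a prescribed multiple $\beta$ of the infeasibility. It gains a fixed improvement in its bounds on both quantities every $O(n)$ Newton steps. The self-dual embedding of Ye, Todd and Mizuno [21] needs $O(\sqrt n)$ steps. Warm starts were studied further by Yıldırım and Wright [22] and by Skajaa, Andersen and Ye [20]. In these methods a good start lowers the number of fixed improvements that are needed, but each improvement has the same worst-case price as in a cold start. Running related problems together is known to help in practice [2], but we know of no resulting reduction in the worst-case exponent.

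For one dense program with $O(n)$ rows and columns, a fixed improvement now costs $n^{\omega+o(1)}$ operations. This line of work runs from Cohen, Lee and Song [8] through [3] and [13] to the recent preprint [23]. Here $\omega<2.372$ [1], and a 2026 preprint gives $\omega\le 9/4$ [18]. For an $m\times n$ matrix, the bound $\tilde O(mn+m^{2.5})$ of [4] is nearly linear in the size of the matrix when $m\le n^{2/3}$.

We prove three results about versions that share a base-case matrix.

1. For a sufficiently large polynomial number of versions, a fixed improvement costs $O((m+\sqrt n)n^{1+\delta})$ operations per version (Theorem 2.1). In the square case the exponent falls from $\omega$ to $2+\delta$. The solutions of different versions need not be close to each other.
2. If $\omega>2$, then any $n^\gamma$ versions, with $\gamma>0$ fixed, admit an amortized exponent strictly below $\omega$ (Theorem 2.2).
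3. If a sufficiently large polynomial number of versions share both the matrix and the warm start, then a fixed accuracy, relative to given bounds on the solution, costs $O(n^{3/2+\delta})$ operations per version (Theorem 2.3). When only the objective changes over a polytope with a known center, no such bounds are needed (Corollary 2.1). In the square case this is less than the cost of reading the matrix.

These are operation counts in exact arithmetic. We make no claim about bit complexity or practical speed, and the versions must be available together.

The saving comes from rectangular matrix multiplication. By a theorem of Lotti and Romani [17], one dense matrix can be applied to sufficiently many vectors at nearly linear cost per vector. The obstacle is that each version soon has its own scaling, and hence its own Newton matrix. The block Krylov method of Eberly et al. [9] represents the inverse of such a matrix using $O(n)$ products with the base-case matrix, and then solves a system using $O(\sqrt n)$ more. A quadratic budget therefore pays for about one Newton matrix and $\sqrt n$ solves per fixed improvement. A short-step method uses $\sqrt n$ different Newton matrices.

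We meet this budget with a routine that works with one fixed orthogonal matrix and updates its variables at different rates. The underlying iteration is Peaceman–Rachford splitting [16], with the smoothing function of Chen and Harker [6]. Repeated use of one factorization or projection appears in Gondzio [12] and Chubanov [7], and [23] combines an explicit projection with randomized mirror descent. The closest work on the cost of the inner problem concerns matrix games. Carmon et al. [5] trade full products against randomized access to individual entries. Karmarkar, O'Carroll and Sidford [14] reach accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-2/3})$ products. Our inner problem corresponds to $\varepsilon\approx1/n$, and its matrix entries are not available. We use orthogonality to solve it with $\tilde O(\sqrt n)$ products.

Section 2 gives the assumptions and the main theorems. Section 3 develops the routine, and Section 4 uses it to generate balanced iterates. Section 5 shares the linear algebra among the versions. Section 6 treats exact termination, and Section 7 treats a common warm start. Section 8 lists open questions.

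## 2. Notation, Assumptions, and Main Theorems

**Notation.** We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The notation $\tilde O$ hides logarithmic factors. An *operation* is an exact real addition, subtraction, multiplication, division, square root or comparison, or the drawing of a random integer from a given range. A Las Vegas algorithm is always correct, and its cost is bounded in expectation.

**The Versions.** Each version is a dual pair

$$\min\{c^Tx:\ \hat Ax\ge b,\ x\ge0\},\qquad \max\{b^Ty:\ \hat A^Ty\le c,\ y\ge0\}.$$

Its optimal value, if finite, is $f^*$. Put

$$z=\begin{pmatrix}y\\x\end{pmatrix},\qquad M=\begin{pmatrix}0&\hat A\\-\hat A^T&0\end{pmatrix},\qquad q=\begin{pmatrix}-b\\c\end{pmatrix}.$$

Then $z$ is an optimal pair if and only if $z\ge0$, $Mz+q\ge0$ and $q^Tz=0$.

We call positive vectors $z,s\in R^k$ *$\mu$-centered* if $z_js_j\ge\mu$ for all $j$ and $z^Ts\le2k\mu$. Our assumptions are as follows.

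**A(i)** The base-case matrix $A$ is $m\times n$, with $m\le n$ and $n\ge2$. Each version has arbitrary $b$ and $c$, and its matrix is given as
$$\hat A=D_1AD_2+A_1+V_1V_2^T .$$
Here $D_1,D_2$ are diagonal, $A_1$ has $O(n)$ nonzero entries, and $V_1,V_2$ have $O(1)$ columns. All of these may depend on the version.

**A(ii)** The $T$ versions are given at the outset.

**A(iii)** Each version has a $\mu_0$-centered warm start $(z^0,s^0)$, for some given $\mu_0>0$. The warm start need not satisfy any equation.

The condition $m\le n$ can be arranged by exchanging primal and dual. A(i) allows any rows and columns to be rescaled or deleted, and a bounded number to be replaced. In A(iii) one can use a point near the central path of the base case, or simply $z^0=s^0=e$.

A *base product* is the multiplication of a vector by $A$ or $A^T$. By A(i), a product with $\hat A$ or $\hat A^T$ takes one base product and $O(n)$ operations.

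**Balanced Points.** Let

$$\xi=s^0-Mz^0-q,\qquad \beta=q^Tz^0+\mu_0 .$$

We say that $z$ is *balanced at level* $\eta\ge0$ if

$$z\ge0,\qquad Mz+q+\eta\xi\ge0,\qquad c^Tx-b^Ty\le\beta\eta. \tag{2.1}$$

The warm start is balanced at level 1, and the points balanced at level 0 are the optimal pairs. If the last $n$ components of $\xi$ vanish, then $y$ is dual feasible and (2.1) gives $c^Tx-f^*\le\beta\eta$. This is the balance condition of [10], with $\eta$ as the Phase I objective.

For a version with an optimal pair $z^*$, put $s^*=Mz^*+q$ and

$$\alpha=1+\big((s^0)^Tz^*+(z^0)^Ts^*\big)/\mu_0. \tag{2.2}$$

The algorithm does not need to know $\alpha$.

**Theorem 2.1 (Many Versions).** For every $\delta>0$ there is an integer $C$ with the following property. Assume A(i)–A(iii) and $T\ge n^C$.

(i) For any integer $K\ge1$, a Las Vegas algorithm using
$$O\big(TK\,(m+\sqrt n)\,n^{1+\delta}\big) \tag{2.3}$$
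operations returns a balanced point for every version. For every version that has an optimal pair, the level of this point is at most $4\alpha(3/4)^K$.

(ii) Suppose that all versions have integer data. Let $L\ge\log_2n$ be given, such that all subdeterminants of each matrix $\begin{pmatrix}\hat A&b\\c^T&0\end{pmatrix}$ have absolute value at most $2^L$. Then, within the bound (2.3) for $K=O(L)$, one obtains for every version an exact optimal pair or a certificate of primal or dual infeasibility.

**Theorem 2.2 (Few Versions).** Suppose that $\omega>2$. For every $\gamma>0$ there is $\gamma'>0$ such that, under A(i)–A(iii) with $T\ge n^\gamma$, the output of Theorem 2.1(i) can be computed by a Las Vegas algorithm in $O(TKn^{\omega-\gamma'})$ operations.

Theorem 2.2 applies, for example, to the $n$ programs obtained by deleting one variable at a time.

The last theorem is most easily stated for programs in equality form.

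**Theorem 2.3 (A Common Warm Start).** For every $\delta>0$ there is an integer $C$ with the following property. Fix an $m\times n$ matrix $A$ of full row rank, a vector $x^0>0$, and $\varepsilon\in(0,1]$. Consider $T\ge n^C$ programs $\min\{c^Tx: Ax=b,\ x\ge0\}$, given together. Suppose that each comes with positive numbers $\hat\alpha,\hat\beta$ such that some optimal solution $x^*$ and optimal dual slack $s^*$ satisfy

$$\frac1n\sum_j x_j^*/x_j^0\le\hat\alpha,\qquad (x^0)^Ts^*\le\hat\beta .$$

Then a deterministic algorithm using $O(Tn^{3/2+\delta}\varepsilon^{-1-\delta})$ operations finds for each program a point $x$ with

$$Ax=b,\qquad x\ge-\eta x^0,\qquad c^Tx-f^*\le\hat\beta\eta,\qquad\text{where }\eta=\varepsilon\hat\alpha. \tag{2.4}$$

**Corollary 2.1 (Many Objectives).** Let $\mathcal P=\{x:Ax=b,\ x\ge0\}$, with $A$ of full row rank. Suppose that a positive $x^0\in\mathcal P$ is given with $\sum_jx_j/x_j^0\le2n$ for all $x\in\mathcal P$. For any $T\ge n^C$ objectives, within the bound of Theorem 2.3, one finds for each objective a point $x\in\mathcal P$ with
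$$c^Tx-f^*\le\varepsilon\,(c^Tx^0-f^*).$$

If $\mathcal P$ is bounded and $x^0$ is its analytic center, then $\sum_jx_j/x_j^0=n$ on $\mathcal P$. Any feasible point that is at least half the analytic center in every coordinate therefore qualifies.

## 3. A Routine That Uses One Orthogonal Matrix

Let $R$ be an orthogonal matrix of order $d\ge2$, let $r$ be a vector, and consider the affine space

$$\mathcal L=\{(x,s):\ x-s=R(x+s)+r\}. \tag{3.1}$$

Every vector $w$ determines a point of $\mathcal L$ through $v=Rw+r$, $x=(w+v)/2$ and $s=(w-v)/2$. Orthogonality has two consequences. First, the gap

$$g(w)=x^Ts=\tfrac14\big(\|w\|^2-\|v\|^2\big)$$

is an affine function of $w$. Second, any two points of $\mathcal L$ satisfy $(x-x')^T(s-s')=0$, that is,

$$x^Ts'+s^Tx'=x^Ts+x'^Ts'. \tag{3.2}$$

**Theorem 3.1 (The Routine).** Let $\sigma\in\{0,1\}$ and $N\ge d$ be given. Suppose that $\mathcal L$ contains a point $(x^*,s^*)\ge0$, not necessarily known, with

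$$e^T(x^*+s^*)\le N,\qquad (x^*)^Ts^*+\sigma d\le N. \tag{3.3}$$

Then a point $(\bar x,\bar s)\in\mathcal L$ satisfying

$$\bar x,\bar s\ge-\tfrac14e,\qquad(\bar x_j+\tfrac14)(\bar s_j+\tfrac14)\ge\sigma\ \text{ for all }j,\qquad\bar x^T\bar s\le\sigma d \tag{3.4}$$

can be computed deterministically in either of two ways:

(a) with $\tilde O(N/\sqrt d)$ products of $R$ with a vector and $\tilde O(N\sqrt d)$ other operations;

(b) with $\tilde O(Nd)$ operations, if the entries of $R$ are given.

Both algorithms simulate the following process.

**The Process.** Let $\psi(a)=\sqrt{a^2+4\sigma}$, which is a convex function. Let $J$ be the least positive integer with $2^J\ge13NJ$, so that $J=O(\log N)$. Fix an initial rate $\theta\ge1$.

The process generates a piecewise constant vector $w(t)$ for $0\le t\le2J$, and we put $v(t)=Rw(t)+r$. Coordinate $j$ has a value $w_j$, a rate $k_j$, and a time $t_j$ at which it was last refreshed. Initially $w_j=0$, $k_j=\theta$ and $t_j=0$. Its *tentative value* at a time $t>t_j$ is

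$$\hat w_j(t)=w_j+k_j(t-t_j)\left[\psi\Big(\frac1{t-t_j}\int_{t_j}^tv_j\Big)-w_j\right]. \tag{3.5}$$

With $\hat w_j(t_j)=w_j$, this is continuous in $t$.

To *refresh* $j$ at time $t$, set $w_j\leftarrow\hat w_j(t)$ and $t_j\leftarrow t$. If the new value equals $k_j$, then also *promote* $j$: double $k_j$ and reset $w_j$ to 0. The refresh is *legal* if

$$t-t_j\le1/k_j\qquad\text{and}\qquad\hat w_j(t)\le k_j .$$

In a legal refresh, (3.5) is a convex combination of nonnegative numbers. Legal refreshes therefore preserve $0\le w_j<k_j$.

The next lemma bounds the total increase of the rates,
$$E=\sum_j(k_j-\theta),$$
for any legal schedule.

**Lemma 3.1 (Legal Schedules).** Assume (3.3), and let $0<t\le2J$. Suppose that all refreshes up to time $t$ are legal and that every coordinate is refreshed at time $t$. Then $E\le10JN$. If $t=2J$, the point of $\mathcal L$ determined by $\bar w=\frac1t\int_0^tw$ satisfies (3.4).

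**Proof:** Let $\bar v=R\bar w+r$, and let $(\bar x,\bar s)$ be the corresponding point. Let $\ell_j$ be the number of promotions of $j$, and put $\ell=\max_j\ell_j$.

The refreshes of $j$ divide $[0,t]$ into intervals. On such an interval $I$, let $w_I$ and $k_I$ be the value and the rate of $j$. Let $v_I$ be the mean of $v_j$ on $I$, and let $\hat w_I$ be the tentative value at the end of $I$. By (3.5),

$$\frac{\hat w_I-w_I}{k_I}=|I|\,\big(\psi(v_I)-w_I\big).$$

While a given rate is in force, the value starts at 0 and ends at no more than that rate. The left sides therefore sum to at most $\ell_j+1$. Jensen's inequality gives

$$\psi(\bar v_j)\le\bar w_j+\frac{\ell+1}t. \tag{3.6}$$

Next, $\hat w_I$ is a convex combination of $w_I$ and $\psi(v_I)$, with weight $k_I|I|$ on the latter. Hence

$$\frac{\hat w_I^2-w_I^2}{k_I}\le|I|\,(v_I^2+4\sigma-w_I^2)\le\int_I(v_j^2+4\sigma-w_j^2).$$

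Each rate $k$ from which $j$ has been promoted contributes exactly $k$ to the sum of the left sides. The current rate contributes a nonnegative amount. The sum is thus at least $\theta(2^{\ell_j}-1)=k_j-\theta$. Summing over $j$, and using that $g$ is affine, we obtain

$$0\le E\le4t\,(\sigma d-\bar x^T\bar s). \tag{3.7}$$

Since $\psi(a)\ge|a|$, inequality (3.6) implies $\bar x_j,\bar s_j\ge-(\ell+1)/(2t)$. By (3.2) and (3.3),

$$\bar x^T\bar s+(x^*)^Ts^*=\bar x^Ts^*+\bar s^Tx^*\ge-\frac{N(\ell+1)}{2t}.$$

Substituting into (3.7) and using (3.3) again gives

$$2^\ell-1\le E\le8JN+2N(\ell+1). \tag{3.8}$$

If $\ell\ge J$, the right side is at most $12N\ell$. But $2^\ell/\ell$ is nondecreasing on the positive integers, so $2^\ell\ge13N\ell>12N\ell+1$, a contradiction. Thus $\ell+1\le J$, and (3.8) gives $E\le10JN$.

For $t=2J$, inequality (3.6) now yields

$$(\bar x_j+\tfrac14)+(\bar s_j+\tfrac14)\ge\sqrt{(\bar x_j-\bar s_j)^2+4\sigma}.$$

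This implies the first two parts of (3.4). The third is contained in (3.7). ■

On a time interval where $v$ is constant, the equation $\hat w_j(t)=k_j$ reduces to an equation of degree at most two in $t$. Its first solution in the interval, if there is one, is found in $O(1)$ operations.

**Proof of Theorem 3.1(b):** Take $\theta=1$. Refresh $j$ as soon as $t-t_j=1/k_j$ or $\hat w_j(t)=k_j$, and refresh all coordinates at time $2J$.

At any moment all coordinates could legally be refreshed, and doing so would not decrease $E$. Lemma 3.1 therefore gives $E\le10JN$ throughout. There are at most $E$ promotions, at most $2J(d+E)$ refreshes that end an interval of full length, and $d$ final refreshes. This is $\tilde O(N)$ in all.

A refresh changes one entry of $w$. We update $v$ with one column of $R$, update the integrals in (3.5), and find the next refresh time, all in $O(d)$ operations. ■

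**Proof of Theorem 3.1(a):** Take $\theta=N/\sqrt d$. Let $\mathcal H$ be the set of coordinates that have been promoted at least once. When $j$ enters $\mathcal H$, we obtain column $j$ of $R$ by one product and store it.

Time is divided into epochs. Each epoch ends with a legal refresh of all coordinates, so Lemma 3.1 applies at its end. An epoch starting at time $t_0$ has three steps.

*Step 1 (Provisional run).* Compute $v$ by one product. Hold the coordinates outside $\mathcal H$ fixed, and refresh each $j\in\mathcal H$ whenever $t-t_j=1/k_j$. Stop, without refreshing, at the first time $t_1$ at which either $t_1=\min\{t_0+1/\theta,\,2J\}$ or $\hat w_j(t_1)=k_j$ for some $j\in\mathcal H$. Only the entries of $v$ indexed by $\mathcal H$ are maintained, so a refresh costs $O(|\mathcal H|)$ operations. Record the refreshes.

*Step 2 (Check the other coordinates).* Let $\phi(t)=\max_{j\notin\mathcal H}\hat w_j(t)$, an empty maximum being 0. This function is continuous, and $\phi(t_0)<\theta$. It can be evaluated at any $t$ from the record and one product of $R$ with $\int_{t_0}^tw$.

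If $\phi(t_1)\le\theta$, put $t^*=t_1$. Otherwise, bisect the sorted list consisting of $t_0$, the recorded times and $t_1$. This finds consecutive times $t'<t''$ with $\phi(t')<\theta\le\phi(t'')$. Between them $v$ is constant, and one more product gives its value. Compute the first $t^*\in(t',t'']$ with $\phi(t^*)=\theta$.

*Step 3 (Close the epoch).* Discard the recorded refreshes at times $t^*$ and later. Refresh every coordinate at time $t^*$.

The refreshes in $\mathcal H$ are legal by the stopping rule of Step 1. The others are legal because $t^*-t_0\le1/\theta$ and $\phi(t^*)\le\theta$.

Each promotion raises $E$ by at least $\theta$. The number of promotions, and hence also $|\mathcal H|$, is therefore at most $10JN/\theta=10J\sqrt d$. Every epoch except the last either has length $1/\theta$ or ends with a promotion. So there are at most
$$2J\theta+10J\sqrt d+1=\tilde O(N/\sqrt d)$$
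epochs.

For $j\in\mathcal H$ we have $k_j\le2(k_j-\theta)$. Step 1 therefore makes at most $\sum_{j\in\mathcal H}k_j/\theta\le20J\sqrt d$ refreshes, at a total cost of $O(J^2d)$. Step 2 takes $\tilde O(1)$ products and $\tilde O(d)$ other operations. Multiplying by the number of epochs, and adding the products for the stored columns and for $\bar v$, proves (a). ■

## 4. An Algorithm for Generating Balanced Points

This section concerns a single version. We use the self-dual embedding of [21], in the skew-symmetric form of [19]. Put $d=m+n+2$ and $g_0=(z^0)^Ts^0+2\mu_0$. The variables $Z=(z,\tau,\zeta)$ and $S=(s,\kappa,\nu)$ are related by

$$S=\bar MZ+\bar q,\qquad \bar M=\begin{pmatrix}M&q&\xi\\-q^T&0&\beta\\-\xi^T&-\beta&0\end{pmatrix},\qquad\bar q=\begin{pmatrix}0\\0\\g_0\end{pmatrix}. \tag{4.1}$$

Since $\bar M$ is skew-symmetric, every solution has $Z^TS=g_0\zeta$, and any two solutions satisfy the identity (3.2). Substitution shows that $Z^0=(z^0,1,1)$ and $S^0=(s^0,\mu_0,\mu_0)$ solve (4.1). This pair is $\mu_0$-centered, and $g_0\ge d\mu_0$.

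**Algorithm 1**

**Step 0 (Initialization).** Set $(Z,S,\mu)=(Z^0,S^0,\mu_0)$. Perform Steps 1–3, called a *stage*, $K$ times.

**Step 1 (Scale).** Put
$$\Omega=\operatorname{diag}\big(\sqrt{Z_j/S_j}\big),\qquad u_j=\sqrt{Z_jS_j/\mu},\qquad P=\Omega\bar M\Omega,\qquad\tilde q=\Omega\bar q/\sqrt\mu .$$
Define, without forming $P$ or $R$,
$$R=2(I+P)^{-1}-I,\qquad r=-(R+I)\tilde q .$$

**Step 2 (Call the routine).** Apply Theorem 3.1 with $\sigma=1$ and $N=3d$, obtaining $(\bar x,\bar s)$.

**Step 3 (Move halfway).** Set
$$Z\leftarrow\tfrac12\sqrt\mu\,\Omega(u+\bar x),\qquad S\leftarrow\tfrac12\sqrt\mu\,\Omega^{-1}(u+\bar s),$$
and then $\mu\leftarrow\frac34\mu$.

**Step 4 (Output).** Return $z/\tau$ and the level $\eta=\zeta/\tau$.

**Proposition 4.1 (Fixed Improvement).** Every stage is well defined and ends with a $\mu$-centered solution of (4.1).

**Proof:** Suppose that the stage begins with such a solution. In the variables $x=\Omega^{-1}Z/\sqrt\mu$ and $s=\Omega S/\sqrt\mu$, equation (4.1) reads $s=Px+\tilde q$. Equivalently, $x=(I+P)^{-1}(x+s-\tilde q)$, which is (3.1). The matrix $R=(I-P)(I+P)^{-1}$ is orthogonal because $P$ is skew-symmetric.

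The current point becomes $(u,u)$, where $u\ge e$ and $\|u\|^2\le2d$. Thus $2e^Tu\le2\sqrt2\,d\le3d$ and $\|u\|^2+d\le3d$. The current point itself verifies (3.3).

The new point $(x^+,s^+)$ is the midpoint of $(u,u)$ and $(\bar x,\bar s)$, so it lies in $\mathcal L$. Put $a=u_j-\frac14\ge\frac34$, $x'=\bar x_j+\frac14$ and $s'=\bar s_j+\frac14$. By (3.4), $x',s'\ge0$ and $x's'\ge1$, so $x'+s'\ge2$. Hence $x_j^+,s_j^+>0$ and

$$x_j^+s_j^+=\tfrac14(a+x')(a+s')\ge\tfrac14(a+1)^2\ge\tfrac{49}{64}>\tfrac34 .$$

Since the gap is affine on $\mathcal L$, we also have $(x^+)^Ts^+\le\frac12(2d+d)=2d\cdot\frac34$. ■

**Proposition 4.2 (Balance and Convergence).** After $K$ stages, $z/\tau$ is balanced at level $\eta=\zeta/\tau$. If the version has an optimal pair, then $\eta\le4\alpha(3/4)^K$.

**Proof:** Dividing the inequalities $s>0$ and $\kappa>0$ by $\tau$ gives (2.1).

Let $z^*$ and $s^*$ be as in (2.2). From $q^Tz^*=0$ and the skew-symmetry of $M$,

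$$\xi^Tz^*+\beta=(s^0)^Tz^*+(z^0)^Ts^*+\mu_0=\alpha\mu_0 .$$

With $\lambda=g_0/(\alpha\mu_0)$, the vectors $Z^*=\lambda(z^*,1,0)$ and $S^*=(\lambda s^*,0,0)$ therefore form a nonnegative solution of (4.1) with zero gap. By (3.2), $\lambda\kappa\le Z^TS\le2d\mu$. Consequently

$$\tau\ge\frac\mu\kappa\ge\frac\lambda{2d}\ge\frac1{2\alpha},\qquad\zeta=\frac{Z^TS}{g_0}\le\frac{2d\mu}{d\mu_0}=2\left(\tfrac34\right)^K.\qquad\blacksquare$$

Let $\Omega_1$ and $\Omega_2$ be the blocks of $\Omega$ that belong to $y$ and $x$. Put

$$B=\Omega_1\hat A\Omega_2,\qquad G=I+BB^T. \tag{4.2}$$

The matrix $G$ is positive definite of order $m$ and is fixed during a stage. A product with $G$ takes two base products and $O(n)$ operations.

**Proposition 4.3 (Products with $R$).** A product with $R$ takes $O(1)$ solves with $G$, $O(1)$ base products and $O(n)$ other operations.

**Proof:** We must solve a system with the matrix $I+P$. Its leading block of order $m+n$ is $\begin{pmatrix}I&B\\-B^T&I\end{pmatrix}$. For a right-hand side $(f_1,f_2)$, this block system is solved by $Gy=f_1-Bf_2$ and $x=f_2+B^Ty$. The remaining two rows and columns are handled by a $2\times2$ Schur complement, which requires two more such solves. The Schur complement is nonsingular because $I+P$ is nonsingular. ■

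## 5. Sharing the Linear Algebra

We use two published results. Let $\omega(k)$ be the exponent of the arithmetic cost of multiplying an $n\times n$ matrix by an $n\times\lceil n^k\rceil$ matrix. Thus $\omega(1)=\omega$ and $\omega(k)\ge k+1$.

**Fact 5.1 (Lotti and Romani [17]).** The function $\omega(k)$ is convex, and $\omega(k)-k\to1$ as $k\to\infty$.

For the second result, let $G$ be symmetric positive definite of order $\bar m=ph$. Let $U$ consist of $h$ copies of the identity $I_p$ stacked vertically. Define

$$D=\operatorname{diag}(\delta_1I_p,\dots,\delta_hI_p),\qquad F=DGD,\qquad W=(U,FU,\dots,F^{h-1}U).$$

**Fact 5.2 (Eberly et al. [9], Theorem 2.1 and Appendix A).**

(i) $\det W$ is a nonzero polynomial in $\delta_1,\dots,\delta_h$. This requires only that the leading minors of $G$ of orders $p,2p,\dots,hp$ be nonzero.

(ii) Let $H$ be a nonsingular block Hankel matrix with $h\times h$ blocks of order $p$. In $\tilde O(hp^{\omega+o(1)})$ operations one can write $H^{-1}=H_1H_2-H_3H_4$, where each $H_i$ is block Hankel or block Toeplitz with the same block structure.

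The matrix $H=W^TFW$ is block Hankel, with blocks $U^TF^iU$ for $1\le i\le2h-1$. If $D$ and $W$ are nonsingular, then, as in [9],

$$G^{-1}=DWH^{-1}W^TD. \tag{5.1}$$

Applying $W^T$ to a vector takes $h-1$ successive products with $F$ and $O(h\bar m)$ additions. The same holds for $W$, by Horner's rule. By fast polynomial multiplication, $H^{-1}$ can be applied to one vector in $\tilde O(hp^2)$ operations, and to $p$ vectors in $\tilde O(hp^{\omega+o(1)})$ operations.

We use (5.1) for the matrix (4.2), padded with an identity block so that its order is a multiple of $p$.

**Randomization.** The degree of $\det W$ is at most $\bar m^2$. For every version and stage, draw the $\delta_i$ independently and uniformly from $\{1,\dots,2\bar m^2TK\}$. By the Schwartz–Zippel lemma, all $TK$ matrices $W$ are nonsingular with probability at least $1/2$.

Every solve is checked by one product with $G$. If a check fails, a division by zero occurs, or the operation bound is exceeded, the whole computation restarts. The output is then always correct, and the expected number of attempts is at most two.

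**Lemma 5.1 (Simultaneous Products).** For every $\delta>0$ there is an integer $C\ge2$ with the following property. Suppose that each of $T\ge n^C$ computations uses at most $Q$ products of a vector with one of $O(1)$ common matrices, each with at most $n$ rows and columns. The vectors may be chosen adaptively. Then all the products can be carried out in $O(TQn^{1+\delta})$ operations.

**Proof:** By Fact 5.1, choose $C\ge2$ with $\omega(C)<C+1+\delta$. Advance every computation until it finishes or requests a product. Collect the requested vectors as columns, in groups of $n^C$, padding with zeros. Multiply every group by each common matrix. This costs $O(\lceil T/n^C\rceil n^{C+1+\delta})=O(Tn^{1+\delta})$ operations and answers one request of every unfinished computation. At most $Q$ rounds are needed. ■

**Proof of Theorem 2.1(i):** Run Algorithm 1 on every version, using Theorem 3.1(a). Propositions 4.1 and 4.2 give the stated output. We count the work for one stage of one version, with

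$$p=\lceil\sqrt n\rceil,\qquad h=\lceil m/p\rceil,\qquad\sqrt n\le\bar m=ph\le m+p .$$

Forming the blocks of $H$ takes $O(hp)=O(\bar m)$ base products and $O(\bar mn)$ other operations. Fact 5.2(ii) takes $\tilde O(hp^3)=\tilde O(\bar mn)$ operations.

After this preparation, a solve with $G$ takes $O(h)$ base products and $\tilde O(hn)$ other operations, by (5.1). By Proposition 4.3, the same bounds hold for a product with $R$.

Since $N=3d=O(n)$, the routine uses $\tilde O(\sqrt n)$ products with $R$ and $\tilde O(n^{3/2})$ other operations. As $h\sqrt n\le\bar m$, the whole stage takes $\tilde O(\bar m)$ base products and $\tilde O(\bar mn)$ other operations.

Apply Lemma 5.1 to the base products, with $\delta/2$ in place of $\delta$. The remaining factor $n^{\delta/2}$ absorbs the logarithms, and (2.3) follows. ■

**Proof of Theorem 2.2:** The convex function $\omega(k)-k$ equals $\omega-1>1$ at $k=1$ and tends to 1. It is therefore strictly below $\omega-1$ for every $k>1$. Put

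$$a=\omega+\gamma-\omega(1+\gamma),\qquad\rho=\frac a{\omega-1}.$$

Then $0<a\le\omega-2$ and $0<\rho<1$. Consider a round in which every version requests $O(n)$ base products at once. Grouping $\lceil n^\gamma\rceil$ versions together, such a round costs $n^{\omega(1+\gamma)-\gamma+o(1)}=n^{\omega-a+o(1)}$ operations per version.

In each stage we now compute $R$ explicitly. Take $p=\lceil n^{1-\rho}\rceil$ and $h=\lceil n/p\rceil=O(n^\rho)$, and pad $G$ to order $ph$. Form $H$, and apply Proposition 4.3 and (5.1) to all $d$ unit vectors at once. This takes $O(h)$ rounds and $O(hn^2)$ further operations, apart from the work with $H^{-1}$. Representing $H^{-1}$ and applying it to $O(h)$ groups of $p$ vectors takes $h^2p^\omega n^{o(1)}$ operations. The cost per version is

$$n^{\omega-a+\rho+o(1)}+n^{\omega-\rho(\omega-2)+o(1)}=n^{\omega-\rho(\omega-2)+o(1)}.$$

This exponent is at least $2+\rho$. It therefore also covers the $\tilde O(n^2)$ operations in which Theorem 3.1(b) completes the stage. Any positive $\gamma'<\rho(\omega-2)$ will do. ■

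## 6. Exact Termination

The argument is the usual projection onto the optimal face (see [19] and [21]). We include it in order to count its base products.

**Proof of Theorem 2.1(ii):** Start from $z^0=s^0=e$ and $\mu_0=1$. Then (4.1) has integer data and $Z^0=S^0=e$.

Every subdeterminant of $(\bar M,\bar q)$ is bounded in absolute value by some $\Delta=2^{O(L)}$. To see this, expand along the two bordering rows and the three bordering columns, whose entries are $2^{O(L)}$. There are polynomially many terms, and each remaining minor of $M$ is zero or, up to sign, a product of two minors of $\hat A$.

The nonnegative solutions of (4.1) with $\zeta=0$ form a face $\mathcal F$ of the feasible polyhedron. It is nonempty, since one may take $Z=0$. It is bounded, since (3.2) gives $e^T(Z+S)=d$ on $\mathcal F$. By the Goldman–Tucker theorem, $\mathcal F$ contains a point with $Z+S>0$. Let $\mathcal B$ and $\mathcal N$ be the supports of $Z$ and $S$ at that point. They partition the indices.

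For $j\in\mathcal B$, some vertex of $\mathcal F$ has $Z_j^*\ge1/\Delta$. By (3.2), a $\mu$-centered iterate then satisfies

$$S_j\le2d\Delta\mu,\qquad Z_j\ge\mu/S_j\ge\frac1{2d\Delta}. \tag{6.1}$$

For $j\in\mathcal N$ the same holds with $Z$ and $S$ exchanged. Once $\mu<(2d\Delta)^{-2}$, we can read off $\mathcal B=\{j:Z_j>S_j\}$.

Let $Y$ consist of the columns of $-\bar M$ indexed by $\mathcal B$ and the columns of $I$ indexed by $\mathcal N$. Put $u=(Z_{\mathcal B},S_{\mathcal N})$. The system $Yu'=\bar q$ is consistent, and (6.1) gives $\|Yu-\bar q\|\le2^{O(L)}\mu$. By Cramer's rule on a maximal nonsingular submatrix of $Y$, the solution $u'$ nearest to $u$ satisfies $\|u'-u\|\le2^{O(L)}\mu$.

After $O(L)$ stages, therefore, $u'>0$. Setting the other variables to zero gives a strictly complementary solution of (4.1), and $\zeta=0$ because its gap is zero. If $\tau>0$, then $z/\tau$ is an optimal pair. Otherwise $\kappa>0$, so that $z\ge0$, $Mz\ge0$ and $q^Tz<0$. This is a Farkas certificate of primal or dual infeasibility.

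Finally, $u'=u+Y^T\pi$, where $\pi$ solves the consistent system $YY^T\pi=\bar q-Yu$. The matrix $YY^T$ is a coordinate projection plus a symmetric matrix of rank at most $2m+4$. It thus has $O(m)$ distinct eigenvalues, and conjugate gradients finds $\pi$ exactly in $O(m)$ iterations. This adds $O(m)$ base products and $O(mn)$ other operations per version. Lemma 5.1 completes the proof. ■

## 7. Analysis of a Common Warm Start

When the versions share their matrix and their scaling, the matrix $R$ is itself common to all of them, and no Krylov representation is needed.

**Proof of Theorem 2.3:** Let $X=\operatorname{diag}(x^0)$. Compute a right inverse of $A$ and the orthogonal projection $\Pi$ onto the null space of $AX$. This takes $O(n^3)$ operations once, which is within the bound because $C\ge2$.

For one program, let $\mathcal L$ be the set of scaled pairs

$$\tilde x=\frac{X^{-1}x}{4\varepsilon\hat\alpha},\qquad\tilde s=\frac{nXs}{4\varepsilon\hat\beta},\qquad\text{where }Ax=b\text{ and }c-s\in\operatorname{range}(A^T).$$

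The directions of $\mathcal L$ are the pairs whose first member lies in the null space of $AX$ and whose second member lies in its orthogonal complement. So $\mathcal L$ has the form (3.1) with $d=n$ and $R=2\Pi-I$, whatever the values of $b,c,\hat\alpha,\hat\beta$. One product with the right inverse, together with the choice $s=c$, gives a point of $\mathcal L$. One product with $R$ then gives $r$.

The scaled optimal pair is nonnegative, has zero gap, and has coordinate sum at most $n/(2\varepsilon)$. Apply Theorem 3.1(a) with $\sigma=0$ and $N=n/\varepsilon$. In the original variables its output satisfies

$$Ax=b,\qquad x\ge-\varepsilon\hat\alpha x^0,\qquad s\ge-\frac{\varepsilon\hat\beta}nX^{-1}e,\qquad x^Ts\le0 .$$

Hence
$$c^Tx-f^*=s^T(x-x^*)\le-s^Tx^*\le\varepsilon\hat\alpha\hat\beta,$$
which proves (2.4).

Each program uses $\tilde O(\sqrt n/\varepsilon)$ products with common matrices and $\tilde O(n^{3/2}/\varepsilon)$ other operations. Lemma 5.1, with $\delta/2$ in place of $\delta$, gives the stated bound. ■

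**Proof of Corollary 2.1:** Put $\Gamma=c^Tx^0-f^*=(x^0)^Ts^*$ and $\lambda=\|\Pi Xc\|$. If $\lambda=0$, then $x^0$ is optimal. Otherwise the feasible point $X(e-\Pi Xc/\lambda)$ shows that $\Gamma\ge\lambda$. Also,

$$\Gamma=(\Pi Xc)^T(e-X^{-1}x^*)\le\lambda(\sqrt n+2n)\le3n\lambda .$$

Run the algorithm of Theorem 2.3 with $\hat\alpha=2$ and accuracy $\varepsilon/6$, so that $\eta=\varepsilon/3$. Do this for each guess $\hat\beta=2^i\lambda$, $0\le i\le\lceil\log_23n\rceil$, and abandon any run that exceeds the bounds of Theorem 3.1(a). From each output $x$ form $x'=(x+\eta x^0)/(1+\eta)$, which satisfies $Ax'=b$. Return the best nonnegative $x'$.

One guess satisfies $\Gamma\le\hat\beta\le2\Gamma$. For that guess, (2.4) gives $x'\ge0$ and
$$c^Tx'-f^*\le\eta\hat\beta+\eta\Gamma\le\varepsilon\Gamma.$$
The factor $O(\log n)$ for the guesses is absorbed with the other logarithms. ■

## 8. Open Questions

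**Finite Precision.** Formula (5.1) is not numerically stable, so Theorems 2.1 and 2.2 do not imply the same exponents for bit operations. See [11] for the related difficulty in sparse linear programming, and [15] for recent progress on single linear systems. Does Theorem 2.1 have a counterpart in the bit model?

**The Number of Versions.** The classical bounds behind Fact 5.1 make $C$ grow rapidly as $\delta$ decreases. Can the exponent $2+o(1)$ be reached with only $n$ versions? Can any exponent below $\omega$ be reached, after polynomial preprocessing of $A$, if each version must be solved to high accuracy before the next is revealed?

**Below Quadratic.** Theorem 2.3 is subquadratic only when $\varepsilon$ is well above $n^{-1/2}$. We do not know whether an amortized exponent below 2 is compatible with a logarithmic dependence on the accuracy.
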